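# Conceptual approximation spaces, quantales and tolerance lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relations contained in the indiscernibility relation of one of Pawlak's approximation spaces form a representable relation algebra. We show that the corresponding algebra of a conceptual approximation space can be any unital quantale, up to isomorphism. In particular, the sub-delta relations of a formal context, which over a set are just the tests, can form any integral quantale. It follows that a finite lattice is the tolerance lattice of a finite lattice if and only if its dual is the lattice reduct of an integral residuated lattice. We prove that deciding this property is NP-complete.

## 1 Introduction

Conradie, Frittella, Manoorkar, Nazari, Palmigiano, Tzimoulis and Wijnberg [5] bring Rough Set Theory and Formal Concept Analysis together by *lifting* relations on a set to compatible relations on a formal context. Composition and the identity relation lift as well, and so do the properties expressed with them, such as reflexivity and transitivity (see also [6]). This leads to conceptual approximation spaces.

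An approximation space $(S,E)$ also carries an algebra of relations, namely $\mathcal P(E)$. The subalgebras of such algebras are Tarski's representable relation algebras. When $E$ is the identity, $\mathcal P(E)$ is the Boolean algebra of tests. It is observed in [5, Section 4] that the liftings of tests, called *sub-delta* relations, form a much richer class: they give rise to conceptual co-approximation spaces. We ask **which algebras take the place of $\mathcal P(E)$, and of the algebra of tests, after lifting.** We prove the following.

1. The algebras of reflexive, symmetric and transitive conceptual approximation spaces are, up to isomorphism, exactly the unital quantales. The algebras of sub-delta relations are exactly the integral ones. Finite quantales are realized on finite contexts (Theorem 3.6).
2. The lattices of complete tolerances of complete lattices are exactly the duals of the lattice reducts of integral quantales. The tolerance lattices of finite lattices are exactly the finite ones among these (Theorem 4.1).
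3. It is NP-complete to decide whether a finite lattice is the tolerance lattice of a finite lattice. It is also NP-complete to decide whether it is the reduct of an integral residuated lattice, with or without commutativity (Theorem 4.3).

Quantales have been represented by selected families of relations [4, 18]. The closest result is due to Kaarli and Radeleczki [13], who embed every integral quantale into the quantale of complete tolerances of its own lattice. An embedding leaves open which further relations exist, whereas item 1 accounts for all of them.

Item 2 is the counterpart for tolerances of Dilworth's theorem on congruence lattices of finite lattices [11], which it contains, and of Grätzer's theorem on complete congruences [9]. For tolerance lattices, Bandelt [1] found necessary conditions: they are pseudocomplemented and 0-modular. We know of no earlier characterization.

The question of which lattices can be residuated goes back to Ward and Dilworth [19] (see [17] for a survey). Přenosil [16, Corollary 3.21] determined the *subreducts*, with the top element as a constant, of integral residuated lattices. They are the subdirect products of lattices with join-irreducible top. We show that recognizing *reducts* is NP-hard even within that class.

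**Structure of the paper.** Section 2 recalls quantales, compatible relations and tolerances. Section 3 proves the representation theorem. Section 4 characterizes lattices of co-approximations and determines the complexity of recognizing them. Section 5 applies the construction to many-valued contexts and to relation algebras. Section 6 lists open questions. Three auxiliary proofs are given in Appendix A.

## 2 Preliminaries

### 2.1 Quantales

A *unital quantale* is a complete lattice $Q$ with a monoid structure $(Q,\cdot,1)$ whose multiplication preserves arbitrary joins in each argument. In particular, $\bot$ is absorbing. It is *integral* if $1=\top$, in which case $pq\le p\wedge q$.

A complete lattice is *residuable* if it is the lattice reduct of an integral quantale. For a finite lattice, this means being the reduct of an integral, not necessarily commutative, residuated lattice.

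### 2.2 Formal contexts and compatible relations

We follow the notation of [5]. Let $\mathbb P=(A,X,I)$ be a formal context. For $R\subseteq A\times X$, $B\subseteq A$ and $V\subseteq X$, put
$$R^{(0)}[V]=\{a\mid aRx\text{ for all }x\in V\},\qquad R^{(1)}[B]=\{x\mid aRx\text{ for all }a\in B\}.$$
We write $V^\downarrow=I^{(0)}[V]$ and $B^\uparrow=I^{(1)}[B]$, and omit braces around singletons. Sets of these two forms are *Galois-stable*. The concept lattice is $\mathbb P^+$. It is join-generated by the object concepts $\mathbf a$ and meet-generated by the feature concepts $\mathbf x$. Every complete lattice is isomorphic to a concept lattice.

A relation $R$ is *$I$-compatible* if all the sets $R^{(0)}[x]$ and $R^{(1)}[a]$ are Galois-stable. In this case $R^{(0)}[V^{\downarrow\uparrow}]=R^{(0)}[V]$. Moreover, $R$ induces a completely meet-preserving map $[R]$ on $\mathbb P^+$, which sends the concept with intension $V$ to the concept with extension $R^{(0)}[V]$ (cf. [5, Section 2.4]). Composition is defined by
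$$(R\,;T)^{(0)}[x]=R^{(0)}[I^{(1)}[T^{(0)}[x]]].$$
The next lemma is standard in the theory of bonds [8].

**Lemma 2.1.** *The map $R\mapsto[R]$ is an order isomorphism from the $I$-compatible relations onto the completely meet-preserving self-maps of $\mathbb P^+$. It sends $I$ to the identity, intersections to pointwise meets, and $R\,;T$ to $[R]\circ[T]$.*

*Proof.* We have $aRx$ iff $\mathbf a\le[R]\mathbf x$, and a completely meet-preserving map is determined by its values on the concepts $\mathbf x$. Conversely, such a map $\Box$ has a left adjoint $\Diamond$. The relation defined by $\mathbf a\le\Box\mathbf x$, or equivalently by $\Diamond\mathbf a\le\mathbf x$, is $I$-compatible and induces $\Box$. Finally, $(R\,;T)^{(0)}[x]$ is the extension of $[R][T]\mathbf x$. ∎

By an *S5-space* we mean a reflexive, symmetric and transitive conceptual approximation space. This is a structure $\mathbb F=(\mathbb P,R,R^{-1})$ in which $R$ is $I$-compatible, $R\subseteq I$ and $R\subseteq R\,;R$.

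An $I$-compatible relation $T$ is *sub-delta* if $I\subseteq T$. These relations correspond to the symmetric sub-delta conceptual co-approximation spaces $(\mathbb P,T,T^{-1})$.

### 2.3 Tolerances

A *tolerance* of a lattice $L$ is a reflexive and symmetric relation that is a sublattice of $L\times L$. A tolerance of a complete lattice is *complete* if it is closed under arbitrary joins and meets. For finite lattices the two notions coincide.

Sub-delta relations are Wille's *block relations*, and the following is his theorem ([20], [8, Section 3.4]). A proof of the present formulation is in Appendix A.1.

**Proposition 2.2.** *The map*
$$T\mapsto\Theta_T=\{(c,c')\mid c\le[T]c'\text{ and }c'\le[T]c\}$$
*is an isomorphism from the sub-delta relations of $\mathbb P$ onto the complete tolerances of $\mathbb P^+$, both ordered by inclusion. The tolerance $\Theta_T$ is a congruence iff $T\,;T=T$.*

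## 3 Quantales as algebras of relations

In this section we lift the algebra $\mathcal P(E)$ and determine all the algebras that result.

### 3.1 The algebra of an S5-space

Lifting replaces a relation by its complement, and so reverses inclusions. This dictates the following definition.

**Definition 3.1.** For an S5-space $\mathbb F=(\mathbb P,R,R^{-1})$, let $\mathrm{Rel}(\mathbb F)$ be the set of all $I$-compatible $T\supseteq R$. It is ordered by $\supseteq$, and has multiplication $;$ and unit $I$. When $R=I$, we write $\mathrm{SD}(\mathbb P)$ for this algebra of sub-delta relations.

The set is closed under composition, since $R\subseteq R\,;R\subseteq T\,;T'$ whenever $T,T'\supseteq R$. By Lemma 2.1, $\mathrm{Rel}(\mathbb F)$ is a unital quantale whose joins are intersections, and $\mathrm{SD}(\mathbb P)$ is integral.

If $\mathbb F$ is the lifting of $(S,E)$, then $R=E^c$ and every relation is compatible. Complementation is then an isomorphism $\mathrm{Rel}(\mathbb F)\cong(\mathcal P(E),\subseteq,\circ,\Delta)$, by [5, Section 3.4].

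### 3.2 Generic matrices

Fix a unital quantale $Q$.

**Definition 3.2.** A matrix $d:Y\times W\to Q$ with $|Y|,|W|\ge2$ is *generic* if, for all $u,v\in Q$:

1. for all $y\ne y'$, some $w$ satisfies $d(y,w)=u$ and $d(y',w)=v$;
2. for all $w\ne w'$, some $y$ satisfies $d(y,w)=u$ and $d(y,w')=v$.

In particular, each row and each column takes every value. These conditions are extension axioms of the kind familiar from random structures [7], and the usual arguments produce examples (Appendix A.2).

**Lemma 3.3.**

1. *Let $*$ be an involutive permutation of $Q$ fixing $\bot$, for instance the identity. There is a generic $d:Z\times Z\to Q$ with $d(w,y)=d(y,w)^*$. If $Q$ is finite, $Z$ can be taken finite.*
2. *If $Q$ is finite, the proportion of generic matrices among all $n\times n$ matrices tends to $1$ as $n\to\infty$.*

For any matrix $d$ and any $c\in Q$, define a relation $R_c$ between $Y\times Q$ and $Q\times W$ by
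$$(y,p)\,R_c\,(q,w)\quad\text{iff}\quad p\,c\,q\le d(y,w).$$
Put
$$I=R_1,\qquad \mathbb P_d=(Y\times Q,\ Q\times W,\ I),\qquad \mathbb F_d=(\mathbb P_d,R_\top,R_\top^{-1}).$$
For commutative integral $Q$, the context $\mathbb P_d$ is the reduction of a many-valued context due to Pollandt [15] and Bělohlávek [3]. The relations $R_c$ then correspond to Bělohlávek's similarity thresholds [2].

**Lemma 3.4.** *The structure $\mathbb F_d$ is an S5-space, and $c\mapsto R_c$ is a homomorphism of unital quantales from $Q$ to $\mathrm{Rel}(\mathbb F_d)$.*

*Proof.* By definition,
$$R_c^{(0)}[(q,w)]=(cq,w)^\downarrow,\qquad R_c^{(1)}[(y,p)]=(y,pc)^\uparrow,\tag{1}$$
so $R_c$ is $I$-compatible. Consequently,
$$(R_b\,;R_c)^{(0)}[(q,w)]=R_b^{(0)}[(cq,w)^{\downarrow\uparrow}]=R_b^{(0)}[(cq,w)]=(bcq,w)^\downarrow,$$
that is, $R_b\,;R_c=R_{bc}$. Since multiplication preserves joins, $R_{\bigvee c_i}=\bigcap R_{c_i}$. Thus $R_\top\subseteq R_c$ for every $c$, and in particular $R_\top\subseteq I$. Finally, $\top\top=\top$ gives $R_\top\,;R_\top=R_\top$. ∎

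### 3.3 The representation theorem

We now show that a generic matrix leaves no room for relations other than the $R_c$.

**Lemma 3.5.** *Let $d$ be generic. Every Galois-stable set of objects containing $(\top,w)^\downarrow$ has the form $(r,w)^\downarrow$. Every Galois-stable set of features containing $(y,\top)^\uparrow$ has the form $(y,r)^\uparrow$.*

*Proof.* Let $B\supseteq(\top,w)^\downarrow$ be stable, and let $(q,w')\in B^\uparrow$ with $w'\ne w$. Choose $y$ with $d(y,w)=\top$ and $d(y,w')=\bot$. Then $(y,1)\in B$, which forces $q=\bot$. Every object has the feature $(\bot,w')$. Hence
$$B=B^{\uparrow\downarrow}=\bigcap\{(q,w)^\downarrow\mid(q,w)\in B^\uparrow\}=(r,w)^\downarrow,$$
where $r=\bigvee\{q\mid(q,w)\in B^\uparrow\}$. The second claim is symmetric. ∎

**Theorem 3.6.** *If $d$ is generic, then $c\mapsto R_c$ is an isomorphism $Q\cong\mathrm{Rel}(\mathbb F_d)$. Hence, up to isomorphism:*

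1. *the algebras $\mathrm{Rel}(\mathbb F)$ of S5-spaces are exactly the unital quantales;*
2. *the algebras $\mathrm{SD}(\mathbb P)$ of formal contexts are exactly the integral quantales.*

*In both cases the context can be taken finite if the quantale is finite.*

*Proof.* Suppose $R_c\subseteq R_b$, and choose $y,w$ with $d(y,w)=c$. Then $(y,1)R_c(1,w)$, so $b\le c$. Thus the homomorphism of Lemma 3.4 is an order embedding.

For surjectivity, let $T\supseteq R_\top$ be $I$-compatible. By (1),
$$T^{(0)}[(q,w)]\supseteq(\top q,w)^\downarrow\supseteq(\top,w)^\downarrow,\qquad T^{(1)}[(y,1)]\supseteq(y,\top)^\uparrow.$$
Lemma 3.5 therefore gives elements $r(q,w)$ and $c_y$ of $Q$ with
$$T^{(0)}[(q,w)]=(r(q,w),w)^\downarrow,\qquad T^{(1)}[(y,1)]=(y,c_y)^\uparrow.$$
Reading the statement $(y,1)\,T\,(q,w)$ in both ways, we obtain
$$c_y\,q\le d(y,w)\quad\text{iff}\quad r(q,w)\le d(y,w).\tag{2}$$

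Given $y\ne y'$, choose $w$ with $d(y,w)=d(y',w)=c_y$, and take $q=1$. Applied to $y$, (2) gives $r(1,w)\le c_y$. Applied to $y'$, it then gives $c_{y'}\le c_y$. Hence $c_y$ has a constant value $c$.

Now fix $(q,w)$ and let $y$ vary. Since $d(y,w)$ takes every value, (2) says that $cq$ and $r(q,w)$ have the same upper bounds. So they are equal, and $T=R_c$ by (1).

Item 1 and the claim about finiteness follow from Lemma 3.3. For item 2, note that $R_\top=I$ when $Q$ is integral. ∎

Thus the only laws of the algebras $\mathcal P(E)$ that hold in every $\mathrm{Rel}(\mathbb F)$ are those true in all unital quantales. For example, tests commute, are idempotent and form a distributive lattice. Sub-delta relations need have none of these properties.

## 4 Lattices of co-approximations

In this section we forget composition and consider only the order of the sub-delta relations.

### 4.1 Tolerance lattices

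**Theorem 4.1.** *The following are equivalent for a complete lattice $K$:*

1. *$K$ is isomorphic to the lattice of sub-delta relations of a formal context, ordered by inclusion;*
2. *$K$ is isomorphic to the lattice of complete tolerances of a complete lattice;*
3. *the dual of $K$ is residuable.*

*If $K$ is finite, these conditions hold iff $K$ is isomorphic to the tolerance lattice of a finite lattice.*

*Proof.* Items 1 and 2 are equivalent by Proposition 2.2. Items 1 and 3 are equivalent by Theorem 3.6, which supplies a finite context when $K$ is finite. ∎

**Example 4.2.** Every finite lattice with exactly one atom is the tolerance lattice of a finite lattice. Indeed, its dual is an integral quantale when we put $pq=\bot$ for $p,q\ne\top$.

If $Q$ is a finite distributive lattice with multiplication $\wedge$, every $R_c$ is idempotent. For generic $d$, all tolerances of $\mathbb P_d^+$ are then congruences, and we recover Dilworth's theorem.

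Congruence lattices of finite lattices can be recognized by testing distributivity. Tolerance lattices admit no polynomial-time test unless P = NP.

**Theorem 4.3.** *Each of the following properties of a finite lattice, given by its order matrix, is NP-complete:*

1. *being residuable;*
2. *being residuable by a commutative multiplication;*
3. *being isomorphic to the tolerance lattice of a finite lattice.*

*The first two remain NP-hard for subdirect products of lattices with join-irreducible top.*

The proof occupies the rest of the section. If $\top$ is a join of several elements, multiplication by them decomposes the lattice once from the left and once from the right. Associativity forces the two decompositions to commute, and we use this constraint to encode satisfiability.

### 4.2 List graphs

Fix a set $U$ of eight *colours*. A *list graph* is a finite simple graph in which each vertex $v$ has a list $\lambda(v)$ with $\varnothing\ne\lambda(v)\subsetneq U$. An *assignment* $\sigma$ chooses a nonempty $\sigma(v)\subseteq\lambda(v)$ for each $v$.

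A pair of assignments $(\sigma,\tau)$ is *coherent* if every ordered pair $(u,v)$ of adjacent vertices satisfies
$$\sigma(u)\subseteq\sigma(v)\quad\text{or}\quad\tau(v)\subseteq\tau(u).\tag{3}$$
If $(\sigma,\tau)$ is coherent, so is $(\tau,\sigma)$. The pair $(\sigma,\sigma)$ is coherent iff adjacent vertices receive comparable sets. The next lemma is proved in Appendix A.3.

**Lemma 4.4.** *From a 3-CNF formula $\varphi$ one can compute in polynomial time a list graph with the following properties. If $\varphi$ is satisfiable, it has a coherent pair $(\sigma,\sigma)$. If $\varphi$ is unsatisfiable, it has no coherent pair at all.*

### 4.3 List graphs as lattices

Let $G$ be a list graph. We represent its vertices on several chains, and link the copies of each vertex by three-point lines. Linking chains in this way is borrowed from the construction of congruence lattices in [10]. For lattices presented by points and lines, see [12].

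For each nonempty $S\subseteq U$ we form a chain $C_S$ out of *blocks*:

- A vertex $v$ contributes a one-element block $\{h_v\}$ to $C_{\lambda(v)}$. We call $h_v$ the *hub* of $v$.
- An edge $\{u,v\}$ contributes a two-element block $o<o'$ to $C_U$. Here $o$ is an *occurrence* of one endpoint and $o'$ is an occurrence of the other.

The chain $C_S$ lists its blocks in any order, each followed by a new element called a *separator*. It ends with one further separator $e_S$.

Let $\Pi$ be the disjoint union of these chains. Order it by the chain orders together with
$$z\le e_{S'}\quad\text{whenever }z\in C_S\text{ and }S'\subseteq S.$$
Since $\lambda(v)\ne U$, every hub is incomparable with every occurrence.

For each occurrence $o$ of a vertex $v$, add a new maximal point $t_o$, with $z<t_o$ iff $z<h_v$ or $z<o$. Call $\{h_v,o,t_o\}$ a *line*, and let $\Omega$ be the resulting poset.

A subset of $\Omega$ is *closed* if it is a down-set and contains every line of which it contains two points. Let $L_G$ be the lattice of closed sets. We write $\langle Z\rangle$ for the closure of $Z$ and ${\downarrow}Z$ for the down-set it generates.

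A set $J\subseteq\Omega$ is *saturated* if every line is contained in it or disjoint from it. For such $J$, define $f_J:L_G\to L_G$ by $f_J(B)=\langle B\cap J\rangle$.

**Lemma 4.5.**

1. *$\langle Z\rangle$ is obtained from ${\downarrow}Z$ by repeatedly adding the third point of a line. In particular, $e_S\in\langle Z\rangle$ iff $e_S\in{\downarrow}Z$.*
2. *If $D$ is a down-set and $J$ is saturated, then $\langle D\rangle\cap J\subseteq\langle D\cap J\rangle$. Moreover, $f_J$ preserves joins.*
3. *If $D\subseteq\Pi$ is a down-set, then $\langle D\rangle\cap\Pi=D$. For each line $\{h_v,o,t_o\}$, neither $h_v$ nor $o$ belongs to $\langle t_o\rangle$.*
4. *If $z$ is a hub or an occurrence, then ${\downarrow}z$ and ${\downarrow}z\setminus\{z\}$ are closed.*
5. *$L_G$ is computable from $G$ in polynomial time.*

*Proof.* 1. Anything strictly below one point of a line is strictly below one of the other two. So adding a third point to a down-set yields a down-set. No $e_S$ lies on a line.

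2. In the process of item 1, a point of $J$ can only be added from two points of $J$. This proves the inclusion. Taking $D$ to be a union of closed sets shows that $f_J$ preserves joins.

3. Each $t_o$ lies on just one line. Hence $D$ becomes closed once we add every $t_o$ whose other two points are in $D$. Now take $D={\downarrow}t_o\setminus\{t_o\}$. Then $\langle D\rangle$ contains neither $h_v$ nor $o$, and so $\langle D\rangle\cup\{t_o\}$ is closed.

4. These are down-sets contained in a single chain $C_S$, and such a chain meets each line at most once.

5. The poset $\Pi$ is a union of $255$ chains, so it has at most $(|\Pi|+1)^{255}$ down-sets. For closed $B$, the set $B\cap\Pi$ determines whether $t_o\in B$, unless $h_v,o\notin B$. In that case $t_o\in B$ is possible only if $o$ is the least element of $C_U\setminus B$. So each down-set of $\Pi$ yields at most two candidates, and these can be listed and tested. ∎

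**Lemma 4.6.** *If $L_G$ is residuable, then $G$ has a coherent pair.*

*Proof.* Fix an integral multiplication on $L_G$. For $i\in U$ put
$$\varepsilon_i=\langle e_{\{i\}}\rangle,\qquad l_i(B)=\varepsilon_i\cdot B,\qquad r_i(B)=B\cdot\varepsilon_i.$$
These maps preserve joins, and both $l_i(B)$ and $r_i(B)$ are contained in $B\cap\varepsilon_i$. The join of the $\varepsilon_i$ is the unit $\Omega$, so $\bigvee_i l_i$ and $\bigvee_i r_i$ are the identity map. By associativity, $l_ir_j=r_jl_i$.

For a hub or occurrence $z$, let
$$\sigma(z)=\{i\mid z\in l_i({\downarrow}z)\},\qquad\tau(z)=\{i\mid z\in r_i({\downarrow}z)\}.$$
These sets are nonempty because ${\downarrow}z\setminus\{z\}$ is closed. By Lemma 4.5(3), $h_v\in\varepsilon_i$ only if $i\in\lambda(v)$. Hence $\sigma(v):=\sigma(h_v)$ and $\tau(v):=\tau(h_v)$ are assignments.

We claim that $\sigma(o)=\sigma(h_v)$ for each occurrence $o$ of $v$. Write $\{z,z'\}=\{h_v,o\}$, and suppose $i\notin\sigma(z')$. Then $l_i({\downarrow}z')\subseteq{\downarrow}z'\setminus\{z'\}\subseteq\langle t_o\rangle$. Since ${\downarrow}z\subseteq{\downarrow}z'\vee\langle t_o\rangle$, it follows that $l_i({\downarrow}z)\subseteq\langle t_o\rangle$. As $z\notin\langle t_o\rangle$, we get $i\notin\sigma(z)$. This proves the claim, and the same argument applies to $\tau$.

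Now let $o<o'$ be a block, where $o$ is an occurrence of $v$ and $o'$ is an occurrence of $u$. Then ${\downarrow}o'\setminus\{o'\}={\downarrow}o$. Suppose there is some $j\in\tau(v)\setminus\tau(u)$. Then
$${\downarrow}o=r_j({\downarrow}o)\subseteq r_j({\downarrow}o')\subseteq{\downarrow}o.$$
For every $i\in\sigma(u)$ we therefore have
$$l_i({\downarrow}o)=l_ir_j({\downarrow}o')=r_jl_i({\downarrow}o')=r_j({\downarrow}o')={\downarrow}o,$$
so $i\in\sigma(v)$. This is (3) for $(u,v)$. Exchanging left and right multiplication gives (3) for $(v,u)$. ∎

For the converse, extend any assignment $\sigma$ to $\Omega$. The hub of $v$, its occurrences $o$ and their points $t_o$ all receive $\sigma(v)$. The separators of $C_S$ receive $S$. Thus $\sigma(z)\subseteq S$ for every $z\in C_S$.

For nonempty $S\subseteq U$, the set $J_S=\{z\mid S\subseteq\sigma(z)\}$ is saturated, and we abbreviate $f_{J_S}$ to $f_S$. We have
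$$e_S\in J_S\subseteq\langle e_S\rangle.\tag{4}$$
Indeed, if $z\in C_{S'}\cap J_S$, then $S\subseteq S'$ and so $z\le e_S$. Each $t_o\in J_S$ lies on a line whose other points are in $J_S\cap\Pi$.

**Lemma 4.7.** *If $(\sigma,\sigma)$ is coherent, then $L_G$ is residuable by a commutative multiplication.*

*Proof.* We first show that, whenever $y\le z$ in $\Omega$,
$$\text{some }s\text{ with }y\le s\le z\text{ satisfies }\sigma(y)\cup\sigma(z)\subseteq\sigma(s).\tag{5}$$
Assume $y<z$, and suppose first that $z\in\Pi$. If $y$ and $z$ form a block, their sets are comparable, and one of the two points serves as $s$. Otherwise, let $y\in C_S$ and let $s$ be the least separator of $C_S$ with $y\le s$. Either $z\in C_S$, or $z=e_{S'}$ with $S'\subseteq S$. In both cases $s\le z$ and $\sigma(z)\subseteq S=\sigma(s)$.

If $z=t_o$, then $y<z'$ for some $z'\in\{h_v,o\}$, and $\sigma(z')=\sigma(z)$. Take the point $s$ just obtained for $y<z'$, replacing it by $t_o$ if $s=z'$. This proves (5).

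Next we show that
$$f_Sf_{S'}=f_{S\cup S'}.\tag{6}$$
The inclusion $\supseteq$ is clear. For the other one, Lemma 4.5(2) gives
$$f_{S'}(B)\cap J_S\subseteq\big\langle\,{\downarrow}(B\cap J_{S'})\cap J_S\,\big\rangle.$$
By (5), every point of ${\downarrow}(B\cap J_{S'})\cap J_S$ lies below a point of $B\cap J_{S\cup S'}$. This proves (6).

Define
$$\Phi_B=\bigvee\{f_S\mid e_S\in B\},\qquad B\cdot B'=\Phi_B(B')\vee\Phi_{B'}(B).$$
This operation is commutative. Each $\Phi_B$ preserves joins, and so does $B\mapsto\Phi_B$, by Lemma 4.5(1). Hence the operation preserves joins in each argument.

The sets $J_S$ cover $\Omega$, so $\Phi_\Omega$ is the identity. By (4), $\Phi_B(\Omega)\subseteq B$. Hence $\Omega$ is a unit.

It remains to check associativity. Since $e_{S\cup S'}$ lies below $e_S$ and $e_{S'}$, (6) gives $\Phi_B\Phi_{B'}=\Phi_{B\cap B'}$. The points above $e_{S'}$ are the $e_{S''}$ with $S''\subseteq S'$. So, by Lemma 4.5(1),
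$$e_{S'}\in f_S(B)\quad\text{iff}\quad S\subseteq S'\text{ and }e_{S'}\in B.$$
It follows that $e_{S'}\in B\cdot B'$ iff $e_{S'}\in B\cap B'$, and hence $\Phi_{B\cdot B'}=\Phi_{B\cap B'}$. Therefore
$$(B\cdot B')\cdot B''=\Phi_{B\cap B'}(B'')\vee\Phi_{B\cap B''}(B')\vee\Phi_{B'\cap B''}(B).$$
The right-hand side is symmetric in its three arguments. Together with commutativity, this gives associativity. ∎

*Proof of Theorem 4.3.* Properties 1 and 2 are in NP, since a multiplication table can be checked in polynomial time. By Lemmas 4.4–4.7, the map $\varphi\mapsto L_G$ reduces 3-SAT to both of them. By Theorem 4.1, property 3 is property 1 for the dual lattice.

For the last claim, form the sets $J_{\{i\}}$ from the assignment $\lambda$ itself. Define an equivalence on $L_G$ by $B\cap J_{\{i\}}=B'\cap J_{\{i\}}$. It respects meets. It is the kernel of $f_{\{i\}}$, so it also respects joins. The sets $J_{\{i\}}$ cover $\Omega$, so these congruences give a subdirect decomposition. By (4), the class of $\Omega$ consists of the closed sets containing $e_{\{i\}}$. This is a prime filter, so each factor has a join-irreducible top. ∎

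**Remark 4.8.** The following two quasi-identities hold in lattices with join-irreducible top, and hence in every $L_G$:

- if $a\vee b=a\vee c=\top$, then $a\vee(b\wedge c)=\top$;
- if $a\vee b=\top$ and $b\wedge c\le a\le c$, then $a=c$.

So the dual of $L_G$ is always pseudocomplemented and 0-modular. Unsatisfiable formulas therefore show that Bandelt's necessary conditions do not characterize the tolerance lattices of finite lattices.

## 5 Applications

### 5.1 A generic many-valued concept lattice determines its truth values

Let $\mathbf A$ be a commutative integral quantale, for example a complete Heyting algebra as in [5, Section 7.2]. A matrix $d:Y\times W\to\mathbf A$ is a formal $\mathbf A$-context. Its lattice of $\mathbf A$-concepts is isomorphic to $\mathbb P_d^+$, by the map sending an extension $f:Y\to\mathbf A$ to $\{(y,p)\mid p\le f(y)\}$ [3, 15].

**Corollary 5.1.** *Let $d$ and $d'$ be generic contexts over commutative integral quantales $\mathbf A$ and $\mathbf A'$. If their concept lattices are isomorphic as lattices, then $\mathbf A\cong\mathbf A'$ as quantales.*

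*Proof.* By Theorem 3.6, $\mathbf A\cong\mathrm{SD}(\mathbb P_d)$. By Lemma 2.1, this quantale depends only on the lattice $\mathbb P_d^+$. ∎

For finite algebras, Lemma 3.3 shows that the hypothesis holds for almost all large square contexts. For instance, over either the three-element Gödel chain or the three-element Łukasiewicz chain, almost every such concept lattice has exactly three tolerances. All three are congruences in the Gödel case, and only two are in the Łukasiewicz case.

### 5.2 Relation algebras

When $A=X$ and both $I$ and $R$ are symmetric relations, $T\mapsto T^{-1}$ is an operation on $\mathrm{Rel}(\mathbb F)$. It plays the role of converse. An *involution* of a quantale is an order automorphism $*$ with $p^{**}=p$ and $(pq)^*=q^*p^*$.

**Corollary 5.2.** *Every unital quantale with involution is isomorphic to $(\mathrm{Rel}(\mathbb F),{}^{-1})$ for such an S5-space $\mathbb F$, which can be taken finite if the quantale is finite. This applies in particular to every complete relation algebra.*

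*Proof.* Take $d$ from Lemma 3.3(1), and identify the object $(y,p)$ with the feature $(p^*,y)$. Then $(y,p)R_c(w,q)$ means $pcq^*\le d(y,w)$. This is equivalent to $qc^*p^*\le d(w,y)$. Hence $R_c^{-1}=R_{c^*}$. Since $1^*=1$ and $\top^*=\top$, both $I$ and $R_\top$ are symmetric, and Theorem 3.6 applies. ∎

Some finite relation algebras embed into no algebra $\mathcal P(E)$, as Lyndon showed [14]. Each of them is nevertheless the whole algebra of a finite conceptual approximation space.

## 6 Conclusions and further directions

**Restricted concept lattices.** Theorem 3.6 places no restriction on the concept lattice. At the other extreme, liftings of approximation spaces yield only the algebras $\mathcal P(E)$. We do not know which quantales occur when the concept lattice is required to be modular.

**Small lattices.** A quantale with $k$ elements is realized on a context of size polynomial in $k$ (Appendix A.2), but the concept lattice may be much larger. Congruence lattices have representations of quadratic size [10]. Can tolerance lattices be represented by lattices of polynomial size?

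**Infinite lattices.** For infinite lattices, Theorem 4.1 concerns complete tolerances only. It remains to determine the lattices of all tolerances of infinite lattices.

## A Proofs

### A.1 Proof of Proposition 2.2

By Lemma 2.1, sub-delta relations correspond to completely meet-preserving maps $\Box\ge\mathrm{id}$. For such a map, the relation $c\le\Box c'$ is reflexive and closed under arbitrary meets and joins. Its symmetric part is therefore a complete tolerance, in which $\Box c$ is the greatest element related to $c$.

Conversely, let $\Theta$ be a complete tolerance. Let $\Box c$ and $\Diamond c$ be the greatest and least elements related to $c$. If $c\le\Box c'$, then the meet of $(c,c)$ and $(\Box c',c')$ gives $(c,c\wedge c')\in\Theta$, so $\Diamond c\le c'$. The reverse implication is dual. Thus $\Box$ is a right adjoint, and so preserves meets.

If both $c\le\Box c'$ and $c'\le\Box c$, then $\Theta$ contains $(c,c\wedge c')$ and $(c\wedge c',c')$, and hence their join $(c,c')$. So $\Theta$ is the tolerance associated with $\Box$. The two constructions are monotone and mutually inverse.

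If $\Box\Box=\Box$, then $\Theta$ is transitive. If $\Theta$ is transitive, then $\Box\Box c$ is related to $c$, so $\Box\Box c=\Box c$. ∎

### A.2 Proof of Lemma 3.3

Let $|Q|=k$ be finite. In a uniformly random $n\times n$ matrix, a given instance of Definition 3.2 fails with probability $(1-k^{-2})^n$. There are at most $2n^2k^2$ instances, and item 2 follows.

For item 1, put $\bot$ on the diagonal, choose the entries above it independently and uniformly, and complete the matrix using $*$. For $y\ne y'$, the pairs $(d(y,w),d(y',w))$ with $w\notin\{y,y'\}$ are independent and uniform. So the condition on rows fails with probability at most $n^2k^2(1-k^{-2})^{n-2}$. For $k\geq 2$, this is less than $1$ for some $n=O(k^2\log k)$, and the case $k=1$ is trivial. The condition on columns follows from the one on rows, by symmetry.

For infinite $Q$, start with a two-element set $Z_0$ on which $d$ is constantly $\bot$. Obtain $Z_{m+1}$ by adding a new element $w$ for each $y\ne y'$ in $Z_m$ and each $u,v\in Q$. Set
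$$d(y,w)=u,\quad d(y',w)=v,\quad d(w,y)=u^*,\quad d(w,y')=v^*,$$
and let all other new entries be $\bot$. The matrix on $Z=\bigcup_mZ_m$ is as required. ∎

### A.3 Proof of Lemma 4.4

Assume that every clause of $\varphi$ has three literals, allowing repetitions. Replace each variable $x$ by three copies $x_k$, for $k\in\mathbb Z_3$, using the copy of *index* $k$ in position $k$ of each clause. Add the clauses $\neg x_k\vee x_{k+1}$. The resulting formula $\varphi'$ is equisatisfiable with $\varphi$, and the literals within each clause have distinct indices.

Let $U=\{\alpha_0,\alpha_1\}\cup(\mathbb Z_3\times\{+,-\})$. Put $\mathrm{col}(x_k)=(k,+)$ and $\mathrm{col}(\neg x_k)=(k,-)$, and write $\bar\ell$ for the complement of a literal $\ell$. The vertices are:

- two vertices $a_0,a_1$, with $\lambda(a_i)=\{\alpha_i\}$;
- all literals $\ell$ in the variables of $\varphi'$, with $\lambda(\ell)=U\setminus\{\mathrm{col}(\bar\ell)\}$;
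- all clauses $\kappa$ of $\varphi'$, with $\lambda(\kappa)=\{\mathrm{col}(\ell)\mid\ell\in\kappa\}$.

Each literal is adjacent to $a_0$, to $a_1$, to its complement, and to the clauses containing it.

Suppose $\varphi'$ has a satisfying valuation. Put $\sigma(a_i)=\{\alpha_i\}$. Put $\sigma(\ell)=\lambda(\ell)$ if $\ell$ is true, and $\sigma(\ell)=\lambda(\ell)\setminus\{\mathrm{col}(\ell)\}$ otherwise. For each clause $\kappa$, choose a true $\ell\in\kappa$ and put $\sigma(\kappa)=\{\mathrm{col}(\ell)\}$.

Then $\sigma(a_i)\subseteq\sigma(\ell)$ for every literal $\ell$, and $\sigma(\bar\ell)\subseteq\sigma(\ell)$ when $\ell$ is true. Since the indices in a clause are distinct, $\sigma(\kappa)\subseteq\sigma(\ell')$ for every $\ell'\in\kappa$. So $(\sigma,\sigma)$ is coherent.

Conversely, let $(\sigma,\tau)$ be coherent. By (3) for $(a_i,\ell)$, either $\alpha_i\in\sigma(\ell)$ or $\tau(\ell)=\{\alpha_i\}$. The second alternative holds for at most one $i$. Hence $\sigma(\ell)$ contains some $\alpha_i$, and by symmetry so does $\tau(\ell)$. No clause list contains an $\alpha_i$. So for $\ell\in\kappa$, (3) forces $\sigma(\kappa)\subseteq\sigma(\ell)$ and $\tau(\kappa)\subseteq\tau(\ell)$.

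Call $\ell$ *$\sigma$-true* if $\mathrm{col}(\ell)\in\sigma(\ell)$, and define *$\tau$-true* likewise. Two facts follow.

- Every clause contains a $\sigma$-true literal and a $\tau$-true literal, because $\sigma(\kappa)$ and $\tau(\kappa)$ are nonempty.
- It is impossible for $\ell$ to be $\sigma$-true and $\bar\ell$ to be $\tau$-true, because both alternatives of (3) would then fail for $(\ell,\bar\ell)$.

Apply these facts to the clause $\neg x_k\vee x_{k+1}$. If $x_k$ is $\sigma$-true, then $x_{k+1}$ is $\tau$-true, and the same holds with $\sigma$ and $\tau$ exchanged. After three steps around the cycle, a $\sigma$-true $x_k$ is also $\tau$-true, and so $\neg x_k$ is not $\sigma$-true.

The $\sigma$-true literals thus form a consistent set that meets every clause. Hence $\varphi'$, and with it $\varphi$, is satisfiable. ∎
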